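# Sample Complexity of Extrinsic Gaussian Processes under the Best Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process on a Riemannian manifold can be built intrinsically, or by mapping the manifold into $\mathbb R^D$ and restricting a Euclidean process. For Matérn kernels, both constructions have the same posterior contraction rate. Intrinsic models often do better on small data sets, but this could merely reflect a poorly chosen embedding. Is there an advantage that a better embedding cannot remove? We show that there is, and determine its size. On a $d$-dimensional manifold of bounded geometry and volume $V$, the intrinsic Matérn posterior reaches a fixed accuracy with order $V$ observations. Up to logarithmic factors, the extrinsic posterior under the best immersion of bounded stretching and bending needs $V\mathfrak m^{d/(D-d)}$ observations. Here $\mathfrak m$ measures how much of the manifold a Lipschitz map must crowd into a Euclidean unit ball. For hyperbolic manifolds with a spectral gap, the answer is $V^{D/(D-d)}$, whereas for manifolds of polynomial volume growth the gap closes in bounded ambient dimension. The lower bound covers all Gaussian scale mixtures, learned hyperparameters, noiseless data and active learning. For uniform error, a polynomial gap persists under every continuous embedding.

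## 1 Introduction

Gaussian processes on manifolds come in two kinds. *Intrinsic* models, such as the Riemannian Matérn process [2], are built from the Laplace–Beltrami operator. *Extrinsic* models map the manifold into Euclidean space and apply a standard kernel there. Intrinsic kernels are harder to compute, so it matters whether they save data.

Rosa, Borovitskiy, Terenin and Rousseau [18] studied this question through posterior contraction rates. They proved that the two kinds of Matérn process have the same rate, although their experiments favored the intrinsic one on manifolds with narrow bottlenecks. They concluded that a non-asymptotic theory is needed to tell the models apart.

Such a theory must separate two effects. A bottleneck belongs to an embedding: a dumbbell-shaped curve is isometric to a round circle, and its bottleneck can be removed by embedding it differently. To show that intrinsic models are needed, one must find an obstruction in the manifold itself, which survives optimization over the embedding and the kernel.

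In this work, we identify this obstruction. If a manifold has more volume within a given distance than $\mathbb R^D$ has room for, many unrelated sheets must pass through the same Euclidean ball. A radial kernel can distinguish them only by working at a short length scale. It must then learn the function afresh at that scale along each sheet, even though the function varies slowly there.

**Contributions.** We determine the sample complexity of extrinsic Matérn regression under the best immersion of bounded stretching and bending, for every manifold of bounded geometry. The upper and lower bounds match up to logarithmic factors and a constant factor in the target accuracy. On hyperbolic surfaces of genus $g$ with a spectral gap, the intrinsic model needs order $g$ observations, while the best such extrinsic model needs about $g^3$ in $\mathbb R^3$ and $g^{5/3}$ in $\mathbb R^5$. The gap is polylogarithmic exactly when $D\gtrsim\ln g/\ln\ln g$. We also prove that, for uniform error, every continuous embedding of these surfaces requires at least about $g^{D/(D-1)}$ observations.

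## 2 Background

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$ and volume $V$, and let $p_0$ be the uniform distribution on it. We observe
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\sim p_0,\qquad \varepsilon_i\sim\mathrm N(0,\sigma^2),\qquad i=1,\dots,n,$$
with independent inputs and errors, and known $\sigma>0$.

Let $(\lambda_j,e_j)_{j\ge0}$ be the eigenpairs of the nonnegative Laplace–Beltrami operator $\Delta$, orthonormal with respect to volume. Put $\|f\|_{H^s}^2=\sum_j(1+\lambda_j)^s\langle f,e_j\rangle^2$. The *intrinsic Matérn kernel* of smoothness $\nu>0$ and unit length scale is
$$k(x,x')=c_{\mathcal M}\sum_{j\geq0}(2\nu+\lambda_j)^{-\nu-d/2}e_j(x)e_j(x'),$$
where $c_{\mathcal M}$ makes the average variance equal to one. Given $\iota:\mathcal M\to\mathbb R^D$, the *extrinsic Matérn kernel* with variance $\sigma_f^2$ and length scale $\kappa$ is $\varphi(|\iota(x)-\iota(x')|^2)$, where
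$$\varphi(s)=\frac{\sigma_f^2}{\Gamma(\nu)}\int_0^\infty w^{\nu-1}e^{-w}\exp\Big(-\frac{\nu s}{2\kappa^2w}\Big)\,dw.\tag{1}$$
All priors have mean zero.

### 2.1 Posterior Contraction Rates

We measure performance by the posterior risk
$$\mathcal R_n(f_0)=\mathbb E_{\boldsymbol x,\boldsymbol y}\,\mathbb E_{f\sim\Pi(\cdot\mid\boldsymbol x,\boldsymbol y)}\|f-f_0\|^2_{L^2(p_0)}.$$
It dominates the mean squared error of the posterior mean $\hat f$.

**Result (Rosa et al. [18]).** *Let $\mathcal M\subset\mathbb R^D$ be a smooth closed submanifold, let $\nu,\beta>d/2$, and let $f_0\in H^\beta\cap B^\beta_{\infty,\infty}$. For both Matérn priors, $\mathcal R_n(f_0)\le Cn^{-2\min(\beta,\nu)/(2\nu+d)}$.*

The constant depends on the manifold and, in the extrinsic case, on the embedding. The result therefore leaves open how many observations each model needs before it becomes useful.

### 2.2 Related Work and Current State of Affairs

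Rates for extrinsic Gaussian processes were obtained by Yang and Dunson [22], Lin et al. [10] and Tang et al. [19]. Rosa [17] removed the condition $\beta>d/2$ for priors of Sobolev type, and Lei, Shi and Yuan [8] extended Gaussian kernel approximation on manifolds to Besov classes. These results concern a fixed manifold. McRae, Romberg and Davenport [13] gave non-asymptotic bounds for intrinsic kernels in which the effective dimension is proportional to volume. Our intrinsic bound is of the same kind and serves as a baseline.

Empirical advantages of intrinsic models are reported in [3, 18, 23]. The closest theoretical separation is due to Niyogi [16], who showed that knowing the manifold can be essential when its embedding is chosen adversarially. Here the learner knows the manifold and chooses the embedding. We are not aware of earlier lower bounds for Gaussian process regression in this setting.

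Our geometric arguments come from the theory of thick embeddings. Kolmogorov and Barzdin [6] proved by slicing that an expander graph on $V$ vertices, realized with wires of unit thickness in $\mathbb R^3$, needs volume of order $V^{3/2}$. Gromov and Guth [5] extended this theory to complexes and hyperbolic manifolds, and we adapt their use of random maps. The additional difficulty in regression is that a kernel expansion can separate nearby sheets through cancellation, so the sheets have no prescribed thickness. We control cancellation by combining the near-field and far-field splitting of the fast multipole method [4] with a counting argument. Counting is a standard source of lower bounds for radial approximation, see for instance [12].

## 3 Sample Complexity on Compact Riemannian Manifolds

We fix the local geometry and let the global geometry vary.

**Assumption 1.** The injectivity radius of $\mathcal M$ is at least $1$, and its curvature tensor satisfies $|\nabla^j\mathrm{Rm}|\le\Lambda_j$ for every $j\ge0$.

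For instance, after one rescaling, all finite covers of a closed manifold satisfy this with the same constants. The regression function belongs to
$$\mathcal F=\{f:\ \|f\|_\infty\le1,\ \operatorname{Lip}(f)\le1,\ \|f\|^2_{H^\nu}\le V\}.$$

Our lower bounds use smooth random functions. Take a maximal $\frac14$-separated set $\{a_j\}\subset\mathcal M$. Fix a smooth cutoff $\psi$ with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define
$$f_\theta=c_0\sum_j\theta_j\psi_j,\qquad\psi_j=\psi(\operatorname{dist}(\cdot,a_j)),\tag{2}$$
where the $\theta_j$ are independent uniform signs. The constant $c_0$ is small enough that every $f_\theta$ lies in $\mathcal F$.

**Definition 1 (Tame maps).** A $C^2$ map $\iota:\mathcal M\to\mathbb R^D$, with $D>d$, is *$L$-tame* if
$$L^{-1}|v|\le|d\iota(v)|\le|v|\quad\text{for all tangent vectors }v,\qquad|\nabla d\iota|\le L.$$

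Every isometric embedding with second fundamental form bounded by $L\ge1$ is $L$-tame. Tame maps need not be injective.

**Definition 2 (Crowding).** For $u:\mathcal M\to\mathbb R^D$, let $m_u(x)=\operatorname{vol}\{x':|u(x')-u(x)|\le1\}$. For $0<\eta<1$, the *crowding number* of $\mathcal M$ is
$$\mathfrak m_D(\eta)=\inf\{m:\ p_0(m_u>m)\le\eta\text{ for some 1-Lipschitz }u:\mathcal M\to\mathbb R^D\}.$$

This is an intrinsic invariant, and it lies between a positive constant and $V$.

Throughout, $c$, $C$ and the constants in $\lesssim$ depend only on $d$, $(\Lambda_j)$, $\nu$, $\sigma$ and the stated tameness constants. **They do not depend on $V$, $D$ or $n$.** Subscripts indicate further dependence. All proofs are in Appendix B.

### 3.1 Intrinsic Matérn Gaussian Processes

For the intrinsic model, the number of observations per unit volume controls the error.

**Theorem 1.** *For the intrinsic Matérn prior and $n\ge V+2$,*
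$$\sup_{f_0\in\mathcal F}\mathcal R_n(f_0)\lesssim(V/n)^{2\nu/(2\nu+d)}.$$
*Moreover, if $f_0=f_\theta$ and $\gamma=\min(\nu,1)/2$, then*
$$\mathbb E_\theta\mathbb E_{\boldsymbol x,\boldsymbol y}\|\hat f-f_\theta\|_\infty\lesssim(V\ln n/n)^{\gamma/(2\gamma+d)}\sqrt{\ln n}.$$

Thus order $V$ observations give any fixed accuracy in $L^2(p_0)$, and order $V(\ln V)^C$ give it in the uniform norm.

### 3.2 Extrinsic Gaussian Processes: Lower Bound

To cover different ways of fitting an extrinsic model at once, we work with the functions that it can output.

**Definition 3 (Radial expansions).** For $A\ge1$, let $\mathcal N(n,A)$ consist of the functions
$$g(z)=\sum_{i=1}^n\varphi_i(|z-z_i|^2),\qquad z_i\in\mathbb R^D,$$
where each $\varphi_i$ is real and continuous on $[0,\infty)$, extends holomorphically to $\operatorname{Re}s>0$, and $\sum_i\sup_{\operatorname{Re}s>0}|\varphi_i(s)|\le A$. We call the $z_i$ *centers* and write
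$$\ell=D+\ln\big(A(V+3)\big).$$

Every Gaussian scale mixture has a holomorphic profile bounded by its variance. This includes the Matérn kernels (1) and the squared exponential and rational quadratic kernels. For these kernels, the posterior mean is $g\circ\iota$ with $g\in\mathcal N(n,A)$ and
$$A=1+\sigma_f^2\sqrt n\,|\boldsymbol y|/\sigma^2.\tag{3}$$
This remains true if the smoothness, length scale and variance are learned or integrated out, with $\sigma_f^2$ replaced by its upper bound. The centers are unrestricted, so the class also covers inducing points and adaptively chosen inputs.

**Theorem 2.** *Let $\iota:\mathcal M\to\mathbb R^D$ be $L$-tame, and suppose that $p_0(m_\iota\ge m)\ge\eta>0$. Put $\rho=m^{1/(D-d)}\ell^{-C}$. If $\rho\ge1$ and $n\le\eta V\rho^d$, then, with probability at least $1-\exp(-m/\ell^C)$ over $\theta$,*
$$\inf_{g\in\mathcal N(n,A)}\|g\circ\iota-f_\theta\|^2_{L^2(p_0)}\ge c\eta.$$

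The infimum is taken after $f_\theta$ is drawn. The obstruction therefore applies even to a learner who knows the regression function.

The proof slices a crowded region by affine subspaces of dimension $D-d$. A typical slice meets at least about $m$ sheets, which carry independent signs. Centers farther than $t$ from the slice jointly supply only about $t^{-(D-d)}$ degrees of freedom on it, however numerous they are. For $t$ somewhat larger than $m^{-1/(D-d)}$, the slice therefore needs about one nearby center per sheet. Each center is near only a fraction of about $t^d$ of the slices, which gives the bound.

### 3.3 Extrinsic Gaussian Processes: Upper Bound

An ordinary Matérn process attains this bound if the map is well chosen. Fix $D_0>d$ and $L_0$ such that $\mathcal M$ has an $L_0$-tame map into the unit ball of $\mathbb R^{D_0}$. Such numbers can always be chosen in terms of the constants in Assumption 1, see Appendix A.1. For the covers of a fixed manifold, one can pull back any immersion of the base. In particular, $D_0=3$ works for covers of an orientable surface.

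**Theorem 3.** *There is a constant $L_1$ such that the following holds for every $D\ge D_0$ and $0<\eta<1$. There exist an $L_1$-tame map $\iota:\mathcal M\to\mathbb R^D$ and a length scale $\kappa$ for which the extrinsic Matérn prior with smoothness $\nu$ and unit variance satisfies*
$$\sup_{f_0\in\mathcal F}\mathcal R_n(f_0)\le C\eta\qquad\text{whenever}\qquad n\ge C_\eta V\,\mathfrak m_D(\eta)^{d/(D-d)}\ln^d(V+3).$$
*If $D\ge2d+1$, the map can be taken to be an embedding.*

The proof starts from a nearly optimal map in Definition 2 and shifts its sheets at random. Most points then lie at distance of order at least $\mathfrak m_D(\eta)^{-1/(D-d)}$ from all other sheets. We choose $\kappa$ slightly below this distance.

### 3.4 Arbitrary Embeddings

Theorem 2 needs some regularity of $\iota$. A crumpled embedding can collapse small cells almost to points and hide all stretching in a set of tiny measure. The posterior then behaves like a histogram and has small average error, see Proposition 7 in Appendix B.5. This device does not give small error everywhere.

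**Theorem 4.** *Let $\iota:\mathcal M\to\mathbb R^D$ be any continuous injection, and put $\rho=(\lambda_1V)^{1/(D-1)}\ell^{-C}$. If $\rho\ge1$ and $n\le\lambda_1V\rho$, then, with probability at least $1-e^{-c\lambda_1V}$ over $\theta$,*
$$\inf_{g\in\mathcal N(n,A)}\|g\circ\iota-f_\theta\|_\infty\ge c_0/2.$$

Here the slices are hypersurfaces that divide the manifold into two large parts, and the spectral gap forces each to meet many sheets. By a union bound, the conclusion persists with probability at least $1-e^{-c\lambda_1V/2}$ if the embedding is selected, using the data, from $e^{c\lambda_1V/2}$ candidates.

### 3.5 Summary of Results

Let $n_{\rm int}(\epsilon)$ be the least $n$ for which the intrinsic prior satisfies $\sup_{\mathcal F}\mathcal R_n\le\epsilon$. Fix $L\ge L_1$. Define $n_{\rm ext}(\epsilon,D)$ in the same way, minimizing over all $L$-tame maps into $\mathbb R^D$ and all Matérn kernels with $\sigma_f^2\le V$. Any other polynomial bound on the variance gives the same result.

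**Corollary 5.** *For $0<\epsilon\le c$ and $D_0\le D\le\ln V$, we have $n_{\rm int}(\epsilon)\asymp_\epsilon V$ and*
$$\frac{\mathfrak m_D(C\epsilon)^{d/(D-d)}}{(\ln V)^C}\ \lesssim_\epsilon\ \frac{n_{\rm ext}(\epsilon,D)}{n_{\rm int}(\epsilon)}\ \lesssim_\epsilon\ \mathfrak m_D(\epsilon/C)^{d/(D-d)}(\ln V)^d.$$

For larger $D$, Theorem 3 already bounds the ratio by $C_\epsilon(\ln V)^d$. Comparing the two models thus reduces to estimating the crowding number.

## 4 Examples

**Proposition 6.** *Let $0<\eta\le1/4$.*

1. *If every ball of radius $r\ge1$ has volume at least $v$, then $\mathfrak m_D(\eta)\ge\frac12v(5r)^{-D}$.*
2. *With $r=\max(1,4\sqrt{d/\lambda_1})$, we have $\frac14V(5r)^{-D}\le\mathfrak m_D(\eta)\le V$.*
3. *If every ball of every radius $r\ge2$ has volume at most $r^q$, then $\mathfrak m_D(\eta)\le C_q$ for all $D\ge C_q$.*

**Polynomial growth.** By part 3, an extrinsic model in bounded dimension matches the intrinsic one up to logarithms. On such manifolds, any larger gap can be removed by a better embedding.

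**Logarithmic diameter.** If the diameter is $O(\ln V)$, part 1 with $v=V$ and Corollary 5 give
$$n_{\rm ext}(\epsilon,D)=V^{D/(D-d)}(\ln V)^{O(1)},\qquad n_{\rm int}(\epsilon)\asymp V,\tag{4}$$
for fixed small $\epsilon$, uniformly over $D_0\le D\le\ln V$. Here we used $D/(D-d)\le d+1$.

**Hyperbolic surfaces.** By part 2, (4) also holds whenever $\lambda_1$ is bounded below. Random covers of a fixed closed orientable hyperbolic surface have this property with probability tending to one [11], and their volume is comparable to their genus $g$. Up to logarithms, the numbers of observations are as follows.

| Model | Error | $D=3$ | $D=5$ | General $D$ |
|---|---|---|---|---|
| Intrinsic | $L^2$ or uniform | $g$ | $g$ | $g$ |
| Best tame immersion | $L^2$ | $g^3$ | $g^{5/3}$ | $g^{D/(D-2)}$ |
| Any embedding | uniform | $\ge g^{3/2}$ | $\ge g^{5/4}$ | $\ge g^{D/(D-1)}$ |

The uniform error entries refer to the random targets (2). The ratio in (4) is polylogarithmic if and only if $D\gtrsim\ln V/\ln\ln V$. Every surface embeds in a fixed dimension, but no fixed dimension suffices for data-efficient extrinsic regression.

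## 5 Conclusion

Intrinsic Gaussian processes can need polynomially fewer observations than extrinsic ones, even when the embedding and kernel are chosen optimally. For tame maps, the crowding number determines the gap.

Several questions remain. Our comparison is at fixed accuracy and does not resolve logarithmic factors. The maps in Theorem 3 are tame but need not be exactly isometric. We do not prove a matching upper bound for Theorem 4. Finally, the lower bounds use radial kernels, and do not cover general stationary kernels.

## A Preliminaries

Since $\ell\ge3$, constants can be absorbed into powers of $\ell$.

### A.1 Bounded Geometry

We use the following standard consequences of Assumption 1, all with uniform constants. Balls of radius $r\le2$ have volume comparable to $r^d$. In normal coordinates of radius $1/2$, the metric is comparable to the Euclidean one and has bounded derivatives. The heat kernel satisfies $p_t(x,x)\lesssim t^{-d/2}$ for $t\le1$ [9], so
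$$\#\{j:\lambda_j\le\lambda\}\le e\operatorname{tr}e^{-\Delta/\lambda}\lesssim V\lambda^{d/2},\qquad\lambda\ge1.\tag{5}$$
Finally, $H^{\nu+d/2}$ embeds in the bounded $\gamma$-Hölder functions [21, Chapter 7].

The bumps $\psi_j$ have bounded derivatives and bounded overlap. Applying an integer power of $1+\Delta$ gives
$$\Big\|\sum_jb_j\psi_j\Big\|^2_{H^{\nu+d/2}}\lesssim\sum_jb_j^2.\tag{6}$$
There are $O(V)$ bumps, so $c_0$ in (2) can be chosen as claimed.

To construct the bounded tame map of Section 3.3, color the $a_j$ with a bounded number of colors so that points of equal color are more than $2$ apart. Identify each $T_{a_j}\mathcal M$ with $\mathbb R^d$. For each color, sum $\psi_j\exp_{a_j}^{-1}$ over the points of that color. Concatenate these maps. The result and its first two derivatives are bounded. At each point, one block has the differential of a normal coordinate chart, so the differential is bounded below. Rescaling gives the required map.

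### A.2 Crowding at Larger Radii

Write $m_u(x,r)=\operatorname{vol}\{x':|u(x')-u(x)|\le r\}$. For $r\ge1$,
$$\int\frac{m_u(x,r)}{m_u(x)}\,dp_0(x)\le(5r)^D.\tag{7}$$
To see this, let $\pi$ be the image of $p_0$ under $u$. By Fubini's theorem, the left side equals
$$\int\int_{B(z',r)}\frac{d\pi(z)}{\pi(B(z,1))}\,d\pi(z').$$
Cover $B(z',r)$ by at most $(5r)^D$ balls of radius $1/2$. Each contributes at most one to the inner integral.

### A.3 A Bound on the Posterior Risk

The next lemma is a version of the leave-one-out argument of [14, 24].

**Lemma A.** *Let $G$ be the prior process, with variance at most $B$ and reproducing kernel Hilbert space $\mathbb H$. Let $G_0$ be a random function, defined jointly with $G$, taking values in a fixed space of dimension $J$. For every $g\in\mathbb H$,*
$$\mathcal R_n(f_0)\lesssim_B\|f_0-g\|^2_{L^2(p_0)}+\mathbb E\|G-G_0\|^2_{L^2(p_0)}+\frac{\|g\|_{\mathbb H}^2+J}{n}.$$

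*Proof.* Take $N=n+1$ independent inputs, with kernel matrix $K$, and put $Q=(K+\sigma^2I)^{-1}$. Bold letters denote vectors of values at these inputs. Predict at input $i$ from the other $n$ observations. By block inversion, the bias is $-(Q\boldsymbol f_0)_i/Q_{ii}$ and the posterior variance is
$$v_i=Q_{ii}^{-1}-\sigma^2=(KQ)_{ii}/Q_{ii}.$$
The sampling variance of the prediction is at most $v_i$, and $Q_{ii}^{-1}\le B+\sigma^2$. Exchangeability and $Q^2\preceq\sigma^{-2}Q$ give
$$N\mathcal R_n(f_0)\lesssim_B\mathbb E\big[\boldsymbol f_0^\top Q\boldsymbol f_0+\operatorname{tr}(KQ)\big].$$
The first term in brackets is at most $2\|g\|_{\mathbb H}^2+2\sigma^{-2}|\boldsymbol f_0-\boldsymbol g|^2$.

For the second, let $P$ project orthogonally onto the value vectors of the $J$-dimensional space. Since $KQ\preceq I$ and $KQ\preceq\sigma^{-2}K$,
$$\operatorname{tr}(KQ)\le J+\sigma^{-2}\operatorname{tr}((I-P)K)\le J+\sigma^{-2}\mathbb E_{G,G_0}|\boldsymbol G-\boldsymbol G_0|^2.$$
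Averaging over the inputs proves the claim. ∎

### A.4 Radial Expansions on a Slice

An *$s$-dimensional slice* is an affine subspace of dimension $s\geq1$ or, when $s=D-1$, the union of a hyperplane and a sphere. Polynomials of degree at most $p$ restrict on a slice to a space of dimension at most $3(p+1)^s$. For a sphere, this follows by using its equation to eliminate $z_D^2$.

**Lemma B.** *For every $B$ there is $C_1=C_1(B)$ with the following property. Let $Z\subset\mathcal M$ consist of $W$ points at mutual distance at least $1$. Suppose that $S=\iota(Z)$ lies in an $s$-dimensional slice and has diameter at most $R$, where $R>0$. Let $e^{-B\ell}\le t'\le t\le1$, and assume*
$$C_1\ell\,(C_1\ell/t)^s\le W.\tag{8}$$
*Call $g\in\mathcal N(n,A)$ sparse near $S$ if it has no center within distance $t'R$ of $S$, and at most $W/(C_1\ell^3)$ centers within distance $tR$. With probability at least $1-e^{-W/16}$, every such $g$ satisfies*
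$$\#\{x\in Z:|g(\iota(x))-f_\theta(x)|\ge c_0/2\}\ge W/4.$$

*Proof.* The class $\mathcal N(n,A)$ is invariant under dilations, so take $R=1$. We construct a net for the sparse expansions in the uniform norm on $S$.

*Far centers.* Suppose that $z_i$ has distance $r>t$ from $S$. On $S$, the quantity $|z-z_i|^2$ lies in $[r^2,(r+1)^2]$. The ellipse through $0$ with foci at these endpoints has Bernstein parameter $1+2r$, and its interior lies in the right half-plane.

Bernstein's theorem [20, Theorem 8.2] states that a function holomorphic and bounded by $a$ inside an ellipse of parameter $\varrho$ has a polynomial approximation of degree $p$ on the focal interval with error at most $2a\varrho^{-p}/(\varrho-1)$. The sum of all far terms is therefore within $A(1+2t)^{-p}/t$, on $S$, of a single polynomial in $z$ of degree at most $2p$. Taking $p=\lceil C\ell/t\rceil$ makes this error at most $c_0/8$.

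These polynomials are bounded by $A+1$ on $S$ and lie in a space of dimension at most $3(2p+1)^s$. They have a $c_0/8$-net of log-cardinality at most $C\ell(C\ell/t)^s$.

*Near centers.* We approximate each remaining term to accuracy $c_0/(4W)$, noting that $W\lesssim V\le e^\ell$. Its center lies in a fixed ball of radius $2$ and has distance more than $t'$ from $S$. Cauchy's estimate gives $|\varphi_i'(w)|\le A/w$ for $w>0$. It therefore suffices to specify the center to accuracy $e^{-C\ell}$, which takes $O(D\ell)$ bits, and the profile on $[t'^2/4,9]$.

This interval is covered by $O(\ell)$ intervals of the form $[w,2w]$. On each, the $j$th term of the Taylor series about the midpoint is at most $A3^{-j}$. Hence $O(\ell)$ normalized coefficients, each with $O(\ell)$ bits, suffice. Each near term costs $O(\ell^3)$ bits in total.

For large $C_1$, combining the two parts gives a $c_0/2$-net with at most $e^{W/16}$ elements.

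*Random signs.* For each $x\in Z$, choose $j(x)$ with $\operatorname{dist}(x,a_{j(x)})\le1/4$. The corresponding bump equals $1$ at $x$ and vanishes on the rest of $Z$. Condition on all other signs. The values $f_\theta(x)$, for $x\in Z$, are then independent, and each is uniform on two numbers at distance $2c_0$.

A fixed element of the net thus errs by at least $c_0$ at each point with probability at least $1/2$. By Hoeffding's inequality, it does so at fewer than $W/4$ points with probability at most $e^{-W/8}$. A union bound over the net completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1

By (5), $\sum_j(2\nu+\lambda_j)^{-\nu-d/2}\lesssim V$. The reverse inequality follows from the min-max principle, applied to order $V$ disjoint bumps. Thus $c_{\mathcal M}\asymp1$, and $\mathbb H=H^{\nu+d/2}$ with uniformly equivalent norms. By Sobolev embedding, the prior process $G$ has bounded variance and
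$$\mathbb E(G(x)-G(x'))^2\lesssim\operatorname{dist}(x,x')^{2\gamma}.\tag{9}$$

In Lemma A, let $g$ and $G_0$ be the projections of $f_0$ and $G$ onto the eigenfunctions with $\lambda_j\le\lambda$, where $\lambda\geq1$. By (5) and the definition of $\mathcal F$,
$$\mathcal R_n(f_0)\lesssim\lambda^{-\nu}+V\lambda^{d/2}/n.$$
Taking $\lambda=(n/V)^{2/(2\nu+d)}$ proves the first claim.

For the second, condition on the inputs. Write $\hat f(x)=\sum_iw_i(x)y_i$ and $E_xf=f(x)-\sum_iw_i(x)f(x_i)$. Then
$$f_\theta(x)-\hat f(x)=c_0\sum_j\theta_jE_x\psi_j-\sum_iw_i(x)\varepsilon_i.$$
By (6) and duality, this is sub-Gaussian with variance proxy at most a constant times
$$\|E_x\|^2_{\mathbb H^*}+\sigma^2|w(x)|^2,$$
which is the posterior variance $v(x)$. The same argument applies to increments, whose posterior variances are bounded by (9).

Choose $r^{2\gamma+d}=CV\ln n/n$. If $r\le1$, Chernoff's inequality shows that, with probability $1-O(n^{-2})$, every radius-$r$ ball centered on a fixed maximal $r$-separated set contains at least $r^{-2\gamma}$ inputs. Comparing the posterior mean with a local average gives $\sup_xv(x)\lesssim r^{2\gamma}$. If $r>1$, this bound always holds.

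Dudley's entropy bound now gives expected uniform error $O(r^\gamma\sqrt{\ln n})$. On the exceptional event it gives $O(\sqrt{\ln n})$, whose contribution is negligible. ∎

### B.2 Proof of Theorem 2

**Step 1: separated clusters.** Let $Y$ be a maximal $2$-separated subset of $\mathcal M$. Call $y\in Y$ a *candidate* if it is within distance $2$ of $\{m_\iota\ge m\}$. There are at least $c\eta V$ candidates. Since $\iota$ is 1-Lipschitz, for each candidate $y$, at least $cm$ points of $Y$ have images in $B(\iota(y),5)$.

We use ball growing, as in [1]. Pick a candidate $y$, and let $N(r)$ count the remaining points of $Y$ with images in $B(\iota(y),r)$. Take the first $r\in\{5,20,35,\dots\}$ for which $N(r+15)\le2N(r)$. Since $|Y|\lesssim V$, we have $r\lesssim\ell$.

The points counted by $N(r)$ form a cluster. Delete the points counted by $N(r+10)$, and disqualify the candidates counted by $N(r+15)$. Repeat until no candidates remain.

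The radius-$5$ ball of a surviving candidate has lost no points, so every cluster has at least $cm$ points. Each cluster has at least half as many points as the candidates it disqualifies, so their total size is at least $c\eta V$. Their images have diameter $O(\ell)$ and are more than $10$ apart.

**Step 2: a projection for each cluster.** Fix a cluster $\mathcal C$ and a point $z$ of its image. Let $P$ be a $d\times D$ matrix of independent standard Gaussians. For $y\in\mathcal C$, put $F=\iota\circ\exp_y$.

The singular values of $dF(0)$ lie in $[1/L,1]$. Hence those of $P\,dF(0)$ lie in $[c,C]$ with probability at least $0.9$. Since $dF$ has bounded Lipschitz constant near $0$, the Sudakov–Fernique inequality, applied to each entry, gives
$$\mathbb E\sup_{|v|\le r_0}\|P(dF(v)-dF(0))\|\lesssim r_0.$$
Also, $\mathbb E|P(\iota(y)-z)|\lesssim\ell$ and $\mathbb E\|P\|\lesssim\ell$.

Choose a small constant $r_0\le1/2$. With probability at least $1/2$, we have $\|P\|\lesssim\ell$, and $P\circ\iota$ maps $B(y,r_0)$ into $B(Pz,C\ell)$ with bounded bi-Lipschitz constants. Fix a matrix $P$ for which this holds for at least half of the $y\in\mathcal C$. Call the corresponding open balls *patches*.

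**Step 3: slices.** For $a\in\mathbb R^d$, let $Z(\mathcal C,a)$ consist of the points $x$ in these patches with $P\iota(x)=a$, and let $W(\mathcal C,a)$ be their number. There is at most one such point per patch, so they are $1$-separated. Their image $S(\mathcal C,a)$ lies in an affine subspace of dimension $D-d$ and has diameter at most $R=C\ell$.

By change of variables, $\int W(\mathcal C,a)\,da\asymp|\mathcal C|$, and the integrand is supported on a set of volume $O(\ell^d)$. With $W_*=cm/\ell^d$, at least half of the integral therefore comes from $\{W\ge W_*\}$. Define a measure on pairs $(\mathcal C,a)$ by
$$d\omega=W(\mathcal C,a)\,\mathbf 1\{W(\mathcal C,a)\ge W_*\}\,da.$$
Its total mass satisfies $|\omega|\gtrsim\eta V$.

Set $t=\ell^{C_2}m^{-1/(D-d)}$ and $t'=t/(V+3)$. Since $1\le m\le V$, we have $t'\ge e^{-2\ell}$. For large $C_2$,
$$C_1\ell(C_1\ell/t)^{D-d}\le C_1^2\ell^{2-C_2}m\le W_*,$$
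so (8) holds. If the exponent $C$ in the theorem is large enough, then $\rho\ge1$ implies $tR\le1$.

Lemma B now applies to $\omega$-almost every slice. The set of slices on which its conclusion fails is measurable, because it is relatively open on each set of $a$ where the list of patches met is fixed. By Markov's inequality, this set has $\omega$-measure at most $|\omega|/4$ with probability at least
$$1-4e^{-W_*/16}\ge1-e^{-m/\ell^C}.$$
Fix $\theta$ in this event.

**Step 4: counting centers.** Take any $g\in\mathcal N(n,A)$. A center $z_i$ can be within $tR\le1$ of the slices of only one cluster. If it is within $tR$ of $S(\mathcal C,a)$, then $|Pz_i-a|\lesssim\ell^2t$. Consequently, the slices with more than $W/(C_1\ell^3)$ centers within distance $tR$ have $\omega$-measure
$$\lesssim\ell^3n(\ell^2t)^d.$$
Since $W\lesssim V$, the slices with a center within distance $t'R$ have $\omega$-measure
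$$\lesssim Vn(\ell^2t')^d\lesssim n(\ell^2t)^d.$$
For large $C$, the assumption $n\le\eta V\rho^d$ makes each quantity at most $|\omega|/4$.

On a set of slices of measure at least $|\omega|/4$, the expansion $g$ is therefore sparse and the conclusion of Lemma B holds. Changing variables on the disjoint patches gives
$$\int_{\mathcal M}|g\circ\iota-f_\theta|^2\,d\mathrm{vol}\gtrsim\sum_{\mathcal C}\int\sum_{x\in Z(\mathcal C,a)}|g(\iota(x))-f_\theta(x)|^2\,da\gtrsim|\omega|\gtrsim\eta V.$$
Dividing by $V$ proves the theorem. ∎

### B.3 Proof of Theorem 3

**Step 1: the map.** Put $m=2\mathfrak m_D(\eta)$, and choose a 1-Lipschitz $u$ with $p_0(m_u>m)\le\eta$. The map
$$u_1=\frac{\sum_j\psi_ju(a_j)}{\sum_j\psi_j}$$
is within bounded distance of $u$ and has bounded first and second derivatives. Add a large constant multiple of the $L_0$-tame map into the unit ball. We obtain a map $\iota_1$ with the same properties and $|d\iota_1(v)|\ge|v|$. By Taylor's theorem, there is a constant $r_1\leq1/2$ such that
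$$|\iota_1(x)-\iota_1(x')|\ge\tfrac12\operatorname{dist}(x,x')\qquad\text{if }\operatorname{dist}(x,x')\le r_1.$$

Take a maximal $r_1/4$-separated set $\{b_j\}$, and put $\chi_j=\psi(\operatorname{dist}(\cdot,b_j)/r_1)$. Let the $\xi_j$ be independent and uniform in the unit ball of $\mathbb R^D$. Define
$$\iota=\iota_1+\alpha\sum_j\chi_j\xi_j,$$
where the constant $\alpha$ makes the perturbation $\frac14$-Lipschitz. This map has bounded bi-Lipschitz constants on pairs at distance at most $r_1$, and a constant multiple of it is $L_1$-tame. Rescaling only changes $\kappa$, so we work with $\iota$ itself.

**Step 2: separation of sheets.** Let $\delta=c\eta^2m^{-1/(D-d)}\le1$, and define
$$\mathcal M_0=\{x:\ |\iota(x)-\iota(x')|>\delta\text{ whenever }\operatorname{dist}(x,x')\ge r_1\}.$$
Fix $x$ and choose $j$ with $\operatorname{dist}(x,b_j)\le r_1/4$. Condition on all shifts except $\xi_j$. Then $\iota(x)$ is uniform in a ball of radius $\alpha$, whereas $\iota(x')$ is fixed for all $x'$ at distance at least $r_1$ from $x$.

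Only points with $|u(x')-u(x)|\le C$ can have images within $\delta$ of $\iota(x)$. For a constant $r_2$, the images of these distant points are covered by $O(m_u(x,r_2)\delta^{-d})$ balls of radius $\delta$. Hence
$$\mathbb P(x\notin\mathcal M_0)\lesssim m_u(x,r_2)\,\delta^{-d}(2\delta/\alpha)^D.$$
By (7), we have $m_u(x,r_2)\le(5r_2)^Dm/\eta$ outside a set of $p_0$-measure $2\eta$. Since $D\le(d+1)(D-d)$, a small enough constant in $\delta$ makes the displayed probability at most $\eta$ outside that set. Thus $p_0(\mathcal M_0)\ge1-4\eta$ with positive probability.

Similarly, a net argument bounds the probability that any two points at distance at least $r_1$ have images within $\tau$ by $C_{\mathcal M,D}\tau^{D-2d}$. If $D\ge2d+1$, the map is therefore almost surely injective. Fix a realization with these properties.

**Step 3: approximation.** Write the kernel as $k(x,x')=\phi(|\iota(x)-\iota(x')|/\kappa)$. The Matérn profile $\phi$ is continuous, decreasing and exponentially decaying, with $\phi(0)=1$. Let $\mu$ be the volume measure induced by $\iota$, which is comparable to Riemannian volume. Put $I_\kappa=\kappa^d\int_{\mathbb R^d}\phi(|v|)\,dv$ and
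$$Tf(x)=I_\kappa^{-1}\int_{B(x,r_1)}k(x,x')f(x')\,d\mu(x').$$
Local bi-Lipschitz continuity and Schur's test show that $T$ is uniformly bounded on $L^\infty$ and $L^2(p_0)$.

In normal coordinates at $x$,
$$|\iota(\exp_xv)-\iota(x)|=|d\iota_xv|+O(|v|^2),$$
and $\mu$ has density $\det(d\iota_x^\top d\iota_x)^{1/2}(1+O(|v|))$. Substituting $v=\kappa w$ and using exponential decay gives $\|Tf-f\|_\infty\to0$ as $\kappa\to0$. This convergence is uniform in $f\in\mathcal F$, $\mathcal M$ and $D$.

Choose $\kappa=c_\eta\delta/\ln(V+3)$, and let
$$g=I_\kappa^{-1}\int_{\mathcal M_0}k(\cdot,x')f_0(x')\,d\mu(x')\in\mathbb H.$$
By the definition of $\mathcal M_0$, uniformly on $\mathcal M$,
$$g=Tf_0-T(f_0\mathbf 1_{\mathcal M\setminus\mathcal M_0})+O(V\kappa^{-d}e^{-c\delta/\kappa}).$$
Since $m\le2V$, taking $c_\eta$ small gives $\|g-f_0\|^2_{L^2(p_0)}\lesssim\eta$ and $\|g\|_\infty\lesssim1$. The reproducing property yields
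$$\|g\|^2_{\mathbb H}=I_\kappa^{-1}\int_{\mathcal M_0}gf_0\,d\mu\lesssim V\kappa^{-d}.$$

Finally, partition $\mathcal M$ into $J\le C_\eta V\kappa^{-d}$ cells within which $k\ge1-\eta$. On each cell, let $G_0$ equal the value of $G$ at one fixed point of that cell. Then $\mathbb E\|G-G_0\|^2_{L^2(p_0)}\le2\eta$. Lemma A gives
$$\mathcal R_n(f_0)\lesssim\eta+C_\eta V\kappa^{-d}/n,$$
which proves the theorem. ∎

### B.4 Proof of Theorem 4

**Step 1: a family of cuts.** Let $\pi$ be the image of $p_0$ under $\iota$. Choose a closed ball $B(z_0,r)$ of smallest radius with $\pi$-mass at least $1/2$. Since $\pi$ has no atoms, $r>0$. We construct a 1-Lipschitz function $\Phi$ satisfying
$$\pi(\Phi\le0)\ge0.01,\qquad\pi(\Phi\ge w)\ge0.1,\qquad w=cr/\sqrt D.\tag{10}$$

If $\pi(B(z_0,2r))\le0.9$, take $\Phi(z)=|z-z_0|-r$.

Otherwise, let $X,X'$ be independent with law $\pi$. Minimality of $r$ gives $\mathbb P(|X-X'|\ge r)\ge1/2$. Averaging over directions, we find a unit vector $v$ with $\mathbb P(|\langle X-X',v\rangle|\ge w)\ge0.45$. Let $a$ and $a'$ be the $0.11$ and $0.89$ quantiles of $\langle X,v\rangle$. Both projections lie in $[a,a']$ with probability at least $0.78^2>0.55$, so $a'-a\ge w$. Thus (10) holds for
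$$\Phi(z)=\max\{|z-z_0|-2r,\ \langle z,v\rangle-a\}.$$

In both cases, each level set $\{\Phi=b\}$ with $0<b<w$ lies in a $(D-1)$-dimensional slice and has diameter at most $R=6r$.

**Step 2: every cut is large.** Let $\Gamma=\{\Phi\circ\iota=b\}$, and let $U$ be its $1$-neighborhood in $\mathcal M$. The function
$$F=\operatorname{sign}(\Phi\circ\iota-b)\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$$
is 1-Lipschitz, because any path joining points of opposite sign crosses $\Gamma$.

If $p_0(U)\le0.005$, then (10) gives $\operatorname{Var}_{p_0}F\gtrsim1$. The Poincaré inequality then yields $\operatorname{vol}(U)\ge\int|\nabla F|^2\gtrsim\lambda_1V$. The bound $\operatorname{vol}(U)\gtrsim\lambda_1V$ also holds if $p_0(U)>0.005$, since $\lambda_1\lesssim1$. Hence $\Gamma$ contains $W=\lceil c\lambda_1V\rceil$ points at mutual distance at least $1$.

**Step 3: counting centers.** Take $N=\lceil e^{3\ell}\rceil$ levels $b_i=iw/(N+1)$, and select such a set of points on each. Let $S_i$ be its image. Put
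$$t=\ell^{C_2}W^{-1/(D-1)},\qquad t'=\frac{w}{3(N+1)R}.$$
For large $C_2$, followed by large $C$, the hypotheses of Lemma B hold, and also $N\ge4n$ and $tN\ge1$. Its conclusion holds on all levels with probability at least $1-Ne^{-W/16}\ge1-e^{-c\lambda_1V}$.

Now take any $g\in\mathcal N(n,A)$. Since $\operatorname{dist}(z,S_i)\ge|\Phi(z)-b_i|$, each center is within $t'R$ of at most one $S_i$, and within $tR$ of at most $C\sqrt D\,tN$ of them. Some $S_i$ therefore has no center within $t'R$ and at most $C\sqrt D\,tn$ centers within $tR$.

By the assumed bound on $n$, this last quantity is at most $W/(C_1\ell^3)$. Thus $g$ is sparse near $S_i$ and errs by at least $c_0/2$ at some point of $\mathcal M$. ∎

### B.5 Remaining Proofs

*Proof of Corollary 5.* Theorems 1 and 3 give the upper bounds on the two sample sizes.

If $n\le cV$, a given point has no input within distance $1$ with probability at least $1/2$. The sign of a bump equal to $1$ at that point is then independent of the data. Every procedure consequently has worst-case risk at least $c_0^2/2$, so both sample sizes are at least $cV$.

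For the extrinsic lower bound, take $\eta=C\epsilon$ and $m=\mathfrak m_D(\eta)/2$. Every tame map satisfies $p_0(m_\iota\ge m)\ge\eta$. We may assume $n\le V^{d+1}$. With probability at least $3/4$, we have $|\boldsymbol y|\le(1+2\sigma)\sqrt n$, so (3) allows $A\le V^C$ and $\ell\asymp\ln V$.

If $\rho\ge1$ and $n\le\eta V\rho^d$, Theorem 2 supplies a target with risk at least $\frac34c\eta>\epsilon$. If $\rho<1$, the bound $n\gtrsim V$ already suffices. ∎

*Proof of Proposition 6.* For part 1, a 1-Lipschitz map satisfies $m_u(x,r)\ge v$. By (7), $p_0(m_u\le m)\le(5r)^Dm/v$, which proves the claim.

For part 2, the Poincaré inequality gives $\int|u-\int u\,dp_0|^2dp_0\le d/\lambda_1$. At least three quarters of the mass is therefore mapped into a ball of radius $r/2$. On this set, $m_u(x,r)\ge3V/4$. By (7), the part of this set where $m_u\le\frac14V(5r)^{-D}$ has measure at most $1/3$. The remainder has measure greater than $1/4$.

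For part 3, join two net points $a_j$ when their distance is at most $1$. Balls of radius $r\ge2$ in this graph have at most $r^{q'}$ vertices, where $q'\le C_q$. Krauthgamer and Lee [7] proved that such a graph injects into $\mathbb Z^{D_1}$, with $D_1=O(q'\ln q')$, so that adjacent vertices have $\ell^\infty$-distance one.

Interpolate this injection using the partition of unity $\psi_j/\sum_i\psi_i$, and divide by a constant to make it 1-Lipschitz. The preimage of a unit ball meets only $C_q$ bump supports, so it has volume at most $C_q$. ∎

We finish by showing that tameness cannot be dropped from Theorem 2.

**Proposition 7.** *For $D\ge2d+1$ and $0<\eta<1$, there are a $C^1$ isometric embedding into $\mathbb R^D$ and a length scale for which the unit-variance extrinsic Matérn prior satisfies*
$$\sup_{f_0\in\mathcal F}\mathcal R_n(f_0)\lesssim\eta+V\eta^{-d}/n.$$

*Proof.* Choose $J\lesssim V\eta^{-d}$ disjoint compact sets $K_j$, each of diameter at most $\eta$, with total $p_0$-measure at least $1-\eta$. Take points $b_j\in K_j$ and a smooth map $u$ that sends the $K_j$ to distinct points $z_j$.

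For small $\kappa$, the ambient kernel satisfies $\sum_jk(z,z_j)\le2$ everywhere and $\sum_{j\ne i}k(z_i,z_j)\le\eta$. Let $G$ be the ambient process. Apply Lemma A with
$$g=\sum_jf_0(b_j)\,k(u(\cdot),z_j),\qquad G_0=\sum_jG(z_j)\mathbf 1_{K_j}.$$
Both approximation terms are $O(\eta)$, and $\|g\|_{\mathbb H}^2\lesssim J$. These estimates persist under sufficiently small uniform perturbations of $u$.

Rescale $u$ and $\kappa$ together so that $u$ strictly decreases lengths, and perturb $u$ to a smooth embedding with the same property. By Nash's theorem [15], a strictly length-decreasing embedding of codimension at least two is a uniform limit of $C^1$ isometric embeddings. A sufficiently close one has the stated risk. ∎
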